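# The Optimal Trade-off between Full Gradients and Reused Samples in Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for minimizing an average of smooth convex functions combine exact gradients of the average with a few components that are kept in memory. With $s$ components and condition number $\kappa$, accelerated variance reduction uses each component once and needs about $\kappa/s$ exact gradients. Reusing the components is known to lower this to $\sqrt{\kappa/s}$, up to polylogarithmic factors. What is the best possible trade-off, and can the gain from reuse be made independent of the dimension $d$? First, we prove a lower bound for all randomized algorithms. It shows that quadratic problems require exactly $\Theta(\min\{\sqrt\kappa\,\ell,\ \kappa\ell^2/s,\ \sqrt{\kappa\ln d/s}\,\ell\})$ exact gradients to reach relative error $e^{-\ell}$, when $s\le\kappa$ and $d$ is at least polynomial in $\kappa$ and $\ell$. Second, we determine the dimension-free complexity for general smooth components, in both the strongly-convex and the convex case. It is attained by a method that never reuses a sample, so every asymptotic gain from reuse must depend on the dimension. Finally, we show that the lower bound survives an optimal selection of the stored components, and that a logarithmic loss is already unavoidable for ridge regression.

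## 1 Introduction

Training a convex model usually means minimizing an average $F=\frac1N\sum_{i=1}^Nf_i$ of losses. When $N$ is large, an exact gradient of $F$ is expensive, because it takes a pass over the data or a round of communication. A few of the losses, on the other hand, can be held in memory and used as often as needed. Variance reduction [1, 9] and statistically preconditioned distributed methods [6, 14, 18] spend the second resource in order to save the first. Jin, Karmarkar, Sidford and Wang [7] formalized this as the *batch-sample model*. A batch query returns $\nabla F(x)$, and a sample query gives permanent access to one $f_i$.

Suppose that each $f_i$ is convex and $L$-smooth, that $F$ is $\mu$-strongly convex, and that we want constant relative error. Let $\kappa=L/\mu$. Without samples, $O(\sqrt\kappa)$ batch queries suffice [12]. With $s\le\kappa$ samples, each used once, $O(\kappa/s)$ suffice [1]. If the samples are reused, $\tilde O(\sqrt{\kappa/s})$ suffice. For quadratics this follows from matrix concentration [6], which costs a factor depending on $\ln d$. For general losses it was proved in [7], up to polylogarithmic factors in the problem parameters.

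The classical lower bounds cover only the two ends of this trade-off. To our knowledge, it has been open whether $\sqrt{\kappa/s}$ is optimal for general algorithms, and whether it can be attained with no dependence on $d$, as the other basic rates of first-order optimization can. The latter looks plausible. The factor $\ln d$ comes from a tiny fraction of badly sampled directions, and these contribute almost nothing to the objective.

In this paper we settle both questions. First, we prove a lower bound that holds for arbitrary randomized algorithms with unlimited computation. Together with known methods, it shows that the number of batch queries needed for relative error $e^{-\ell}$ on quadratic problems is
$$\Theta\Big(\min\Big\{\sqrt\kappa\,\ell,\ \ \frac{\kappa\ell^2}{s},\ \ \sqrt{\frac{\kappa\ln d}{s}}\;\ell\Big\}\Big).\tag{1}$$
Only universal constants are hidden. Thus the trade-off of [7] is optimal up to polylogarithmic factors, and these factors must include $\sqrt{\ln d}$ until one of the first two terms takes over.

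Second, we obtain the dimension-free complexity for general smooth convex components. In the strongly-convex case it is the minimum of the first two terms of (1). In the convex case, the optimal error after $B$ batch queries is $\Theta\big(LR^2/(B(B+s))\big)$, where $R$ bounds the norm of a minimizer and $B$ is at least logarithmic in $s$.

Finally, we consider two ways in which one might hope to avoid the lower bound. It continues to hold when a helper who knows the whole problem selects the samples. It also holds for ridge regression, where each sample is a single row of the data matrix.

The lower bounds are our contribution. The matching upper bounds come from known algorithms, and we include short proofs in the form we need.

## 2 The batch-sample model and related work

### 2.1 The batch-sample model

An *instance* consists of convex $L$-smooth functions $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$. Their average $F$ has a minimizer $x^*$, and we write $\Delta(x)=F(x)-F(x^*)$. The instance is *quadratic* if every $f_i$ is quadratic.

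**Definition 2.1.** A *$(B,s)$-algorithm*, with $B\ge1$ and $s\ge0$, makes the following queries, adaptively and in any order, and then outputs a point $\hat x$.

(1) At most $B$ batch queries. A query at $x$ returns $F(x)$ and $\nabla F(x)$.

(2) At most $s$ sample queries. A query at $i\in[N]$ returns a complete description of $f_i$.

The algorithm may be randomized, it knows the problem parameters, and its computation is free.

We assume $N\ge2s$ throughout, so at least half of the data is never sampled. In our lower bounds a batch query may even contain $p$ points, answered in parallel. Otherwise $p=1$.

Algorithm 1 is an accelerated variance-reduced method of the type introduced in [1]. Its inner step is that of [19], and its weights grow as in [15]. Each sample is used in one step only. When $s<B$, we run it without samples by taking $m=1$ and spending the batch query on $g=\nabla F(y)$.

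> **Algorithm 1: Accelerated variance reduction with fresh samples**
>
> **Require:** starting point $x_0$, weight $a_0>0$, epoch length $m$, number of epochs $T$.
>
> Set $z=x_0$. For $t=1,\dots,T$:
> 1. Set $\theta=1/(1+\sqrt{a_{t-1}})$, $\eta=\sqrt{a_{t-1}}/(2L)$ and $a_t=a_{t-1}+\sqrt{a_{t-1}}$. Query $\nabla F(x_{t-1})$.
> 2. For $j=1,\dots,m$, draw $i$ uniformly from $[N]$ and set, in this order,
> $$y=(1-\theta)x_{t-1}+\theta z,\qquad g=\nabla f_i(y)-\nabla f_i(x_{t-1})+\nabla F(x_{t-1}),$$
> $$z\leftarrow z-\eta g,\qquad x_{t,j}=(1-\theta)x_{t-1}+\theta z.$$
> 3. Set $x_t=\frac1m\sum_jx_{t,j}$.
>
> **Output:** $x_T$.

### 2.2 Related work

The closest work is [7]. It reuses samples by solving proximal subproblems to high accuracy and perturbing their solutions, so that the iterates are nearly independent of the sample. The technique has since been applied to classification [10]. Earlier, [6, 14, 18] used a fixed subsample as a preconditioner in distributed optimization. Cohen et al. [4] showed that drawing a new preconditioner at every iteration avoids the logarithm in matrix concentration. Our results show that, in the batch-sample model, a fixed sample cannot have the same effect.

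Woodworth and Srebro [17] determined the total number of component queries needed for finite sums. Their model charges for every repeated use of a component. Arjevani and Shamir [2] and Lee et al. [11] proved lower bounds on communication rounds for algorithms satisfying a span condition. The bound of [11] has order $\sqrt{\kappa/n}$, up to logarithms, with $n$ components per machine. These two papers let every machine compute locally, so their models are not comparable with ours. None of these bounds exhibits the rate $\kappa/s$ or the dependence on $\ln d$.

Our proof uses two known tools. One is the tridiagonal quadratic of Nesterov [12]. The other is the reduction from adaptive matrix-vector queries to block Krylov methods due to Chewi et al. [3], of which we prove a variant.

## 3 Convergence analysis with reused samples

In this section we give matching lower and upper bounds, first for strongly-convex and then for convex objectives. All proofs are in the Appendix. We write $c,C$ for positive universal constants and set
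$$D=\min\{B,\ln d\}.$$

### 3.1 The strongly-convex case

Let $F$ be $\mu$-strongly convex with $\kappa=L/\mu\ge2$. For $r\ge1$ define
$$\Psi(r)=B\,\ln\Big(1+\sqrt{\frac{1+s/r}{\kappa}}\Big).$$

**Theorem 3.1.** Let $d\ge(40pB)^4$. There is a distribution on quadratic instances on which every $(B,s)$-algorithm, with $p$ points per batch query, satisfies
$$\Delta(\hat x)\ \ge\ 2^{-7}e^{-120\,\Psi(D)}\,\Delta(0)\tag{2}$$
with probability at least $1-e^{-\sqrt d/20}$.

The proof proceeds as follows. We build an instance in which a direction of curvature $h$ receives that curvature from a fraction of about $h/L$ of the components. The sample then misses this direction with probability about $e^{-sh/L}$. On the span of the missed directions the sample is useless, and a random rotation forces the algorithm to behave like a polynomial of degree $B$ in the Hessian.

The missed directions of high curvature have exponentially small weight, but a polynomial of degree $B$ can grow exponentially. If $s\lambda/L\lesssim B$, the weight $e^{-sh/L}$ dominates $(1-h/\lambda)^{2B}$ on $[0,\lambda]$, and this factor can be absorbed by doubling the degree. The problem is therefore as hard as an unweighted one with spectrum in $[0,\lambda]$. Missed directions of curvature $\lambda$ exist as long as $s\lambda/L\lesssim\ln d$. The two constraints on $\lambda$ produce the two terms in $D$.

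**Theorem 3.2.** There are $(B,s)$-algorithms with the following guarantees, each holding with probability at least $1/2$.

(a) On every instance, in every dimension, $\Delta(\hat x)\le6e^{-\Psi(B)/28}\Delta(0)$.

(b) On every quadratic instance with $d\ge3$, $\Delta(\hat x)\le6e^{-\Psi(D)/252}\Delta(0)$.

Thus $\Psi(D)$ is the optimal exponent for quadratics, and $\Psi(B)$ is the optimal dimension-free exponent for general components. This holds for every $s$, including $s>\kappa$. Solving for $B$ gives the next corollary.

**Corollary 3.3.** Let $1\le s\le\kappa$, $\epsilon\le2^{-8}$, $\ell=\ln(1/\epsilon)$ and $d\ge C\kappa^2\ell^4$. The least $B$ for which some $(B,s)$-algorithm achieves $\Delta(\hat x)\le\epsilon\Delta(0)$ with probability at least $1/2$ on every quadratic instance is given by (1). If in addition $\ln d\ge\kappa\ell^2/s$, then the least such $B$ for general instances is $\Theta(\min\{\sqrt\kappa\,\ell,\ \kappa\ell^2/s\})$.

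### 3.2 The convex case

We now drop strong convexity and assume $\|x^*\|\le R$.

**Theorem 3.4.** If $d\ge(40pB)^4$, there is a distribution on quadratic instances on which every $(B,s)$-algorithm, with $p$ points per batch query, satisfies
$$\Delta(\hat x)\ \ge\ \frac{c\,LR^2}{B^2(1+s/D)}$$
with probability at least $1-e^{-\sqrt d/20}$.

Conversely, let $B\ge C\ln(s+2)$. With probability at least $1/2$, one can attain error $O\big(LR^2/(B(B+s))\big)$ on every instance, and error $O\big(LR^2/(B^2(1+s/D))\big)$ on every quadratic instance with $d\ge3$.

### 3.3 Conclusions

(1) On quadratics, $s$ stored components act like a reduction of the smoothness constant by the factor $1+s/D$. Using each sample once achieves the factor $1+s/B$. Reuse therefore starts to help when the number of batch queries exceeds $\ln d$.

(2) No algorithm can reach constant accuracy with $\sqrt{\kappa/s}\cdot\mathrm{polylog}(\kappa,N)$ batch queries in every dimension. The instances that force a polynomial loss have exponentially large dimension, which Theorem 3.2(b) shows to be necessary for quadratics. In polynomial dimension the loss for quadratics is at most of order $\sqrt{\ln d}$.

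(3) Suppose the data is split at random among two or more machines, with $n\le\kappa$ components each. The master computes freely on its own share, and the other machines only contribute to the averaged gradient. If the split is kept, the master runs a $(B,n)$-algorithm. If the data is split afresh in every round, the master can simulate $n$ independent uniform draws per round, and Algorithm 1 needs $O(\sqrt{\kappa/n}\,\ell)$ rounds. For $\kappa=n^2$, constant accuracy and large $d$, a fixed split thus requires $\Theta(\sqrt\kappa)$ rounds, while fresh splits require only $O(\kappa^{1/4})$. This lower bound does not cover protocols in which the other machines also run local solvers.

## 4 Convergence rate with selected samples

Uniform sampling is often replaced by importance sampling or by a coreset computed from the whole data set. To cover all such schemes, we introduce a *helper*, who sees the entire instance and sends the algorithm a message of fixed length before it starts.

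**Theorem 4.1.** Suppose the message has at most $\sqrt d/20$ bits. Then the lower bounds of Theorems 3.1 and 3.4 still hold with probability greater than $1/2$. In particular, if $s\lceil\log_2N\rceil\le\sqrt d/20$, they hold when the helper chooses the $s$ components.

**Discussion:** The upper bounds in Section 3 use uniform samples. In this range of dimensions, no rule for selecting the data improves the worst-case number of batch queries by more than a constant factor.

## 5 Convergence rate for ridge regression

The components in Theorem 3.1 may have data terms of high rank. When the sample is larger than the dimension by a logarithmic factor, rank one is enough.

**Theorem 5.1.** If $s\ge d\ln d$, then Theorem 3.1 holds with components of the form
$$f_i(x)=\tfrac12(\langle v_i,x\rangle-y_i)^2+\tfrac\mu2\|x\|^2,\qquad\|v_i\|^2\le L/2.$$

**Discussion:** Taking $d=\lfloor s/\ln s\rfloor$ gives $D=\Theta(\min\{B,\ln s\})$, provided that $d\ge(40B)^4$. A coupon-collector argument shows that sampled rows need logarithmic oversampling to approximate the Hessian spectrally. Theorem 5.1 shows that, once $B\ge\ln s$, the same factor is needed just to solve the regression problem, whatever is done with the rows.

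## 6 Conclusion

We have determined the optimal trade-off between batch and sample queries up to universal constants, for quadratics in every sufficiently large dimension and for general smooth convex components in the dimension-free setting. One gap remains. For non-quadratic strongly-convex problems with $\ln d<B$, our lower bound matches the upper bound of [7] only up to polylogarithmic factors. We do not know whether $\sqrt{\ln d}$ is the right dependence there.

## 7 Appendix

### 7.1 Relationship between adaptive and fixed samples

**Lemma 7.1.** Let $(f_1,\dots,f_N)$ be random and exchangeable. For every $(B,s)$-algorithm there is an algorithm that receives $f_1,\dots,f_s$ at the start, makes only batch queries, at most $B$ of them, and produces the same law of $(F,\hat x)$.

*Proof:* The new algorithm simulates the old one and answers its $j$-th distinct sample query with $f_j$. Fix an instance and relabel its components by a uniform permutation. The batch answers do not depend on this permutation. In both algorithms, each new sample query is therefore answered by a component that is uniform among those not yet seen. So the two outputs have the same law. By exchangeability, the relabeling does not change the law of the instance. $\Box$

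### 7.2 Relationship between adaptive queries and Krylov subspaces

The following lemma is a variant of the reduction in [3].

**Lemma 7.2.** Let $W$ be a random symmetric operator on a Euclidean space $E$, and let $b\in E$ be random. Suppose that $(OWO^\top,Ob)$ has the law of $(W,b)$ for every orthogonal $O$. An algorithm is given $b$, makes $B$ rounds of at most $p$ products with $W$, and outputs $\hat x\in E$. Let $Q=pB+1$. On an enlarged probability space there are vectors $g_1,\dots,g_Q$ with the following properties.

(a) $\hat x\in\mathrm{span}\{b,Wb,\dots,W^Bb\}+G$, where $G$ is the smallest $W$-invariant subspace containing $g_1,\dots,g_Q$.

(b) Let $\Phi(W,b,g_1,\dots,g_Q)$ be bounded, measurable and invariant under simultaneous orthogonal transformations of its arguments. Then $\mathbb E\Phi$ is unchanged if the $g_i$ are replaced by independent standard Gaussian vectors, independent of $(W,b)$.

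*Proof:* We maintain a $\sigma$-field $\mathcal F$ and an $\mathcal F$-measurable subspace $V$. Let $\mathcal O_V$ be the group of orthogonal maps fixing $V$ pointwise. We preserve the property

$(*)$ given $\mathcal F$, the law of $W$ is invariant under conjugation by $\mathcal O_V$.

We use two operations.

*Multiplying an $\mathcal F$-measurable $v\in V$.* Adjoin $Wv$ to $\mathcal F$ and to $V$. To check $(*)$, condition on the old $\mathcal F$ and represent $W=OW'O^\top$, with $O$ Haar distributed on $\mathcal O_V$ and independent of $W'$. Then $Wv=OW'v$. Given $W'$ and $Wv$, the map $O$ is uniform among the elements of $\mathcal O_V$ that send $W'v$ to $Wv$. This law is invariant under left multiplication by the elements of $\mathcal O_V$ that fix $Wv$, which proves $(*)$.

*Adding an $\mathcal F$-measurable $x\in E$.* Choose an $\mathcal F$-measurable unit vector $u\in V^\perp$ with $x\in V+\mathrm{span}\{u\}$. With fresh randomness, draw a standard Gaussian $\xi$ on $V$ and, independently, the norm $\zeta$ of a standard Gaussian on $V^\perp$. Put $g=\xi+\zeta u$, or $g=\xi$ if $V=E$. Adjoin $g$ to $\mathcal F$ and to $V$. The new $V$ contains $x$ almost surely. Property $(*)$ persists, because $g$ is conditionally independent of $W$ and the group only shrinks.

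Initially, $\mathcal F$ is generated by $b$ and the algorithm's random seed, and $V=\mathrm{span}\{b\}$. Then $(*)$ holds by the argument used for multiplication, applied to the full orthogonal group. In each round we add the $p$ query points, fix a basis of the resulting $V$, and multiply each basis vector. This determines the answers, so the next queries are $\mathcal F$-measurable. At the end we add $\hat x$. Let $g_1,\dots,g_Q$ be the vectors created by the additions. By induction, $V\subseteq\mathrm{span}\{b,\dots,W^tb\}+G$ after round $t$, which gives (a).

For (b), let $\Phi$ be an invariant function of $(W,b,g_1,\dots,g_i)$, and consider $\mathcal F$ and $V$ just before $g_i$ is added. Draw a fresh Haar element $O$ of $\mathcal O_V$. It fixes $b,g_1,\dots,g_{i-1}$. By $(*)$ and the invariance of $\Phi$,
$$\mathbb E\,\Phi(W,b,g_1,\dots,g_i)=\mathbb E\,\Phi(O^\top WO,b,g_1,\dots,g_i)=\mathbb E\,\Phi(W,b,g_1,\dots,g_{i-1},Og_i).$$
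Given $\mathcal F$ and $W$, the vector $Og_i=\xi+\zeta Ou$ is a standard Gaussian on $E$. Integrating it out leaves an invariant function of $(W,b,g_1,\dots,g_{i-1})$. Descending induction on $i$ proves (b). $\Box$

### 7.3 Weighted polynomial approximation

Fix $\lambda,\mu>0$ and let $K=6B$. Let $A$ be the symmetric tridiagonal $K\times K$ matrix with
$$y^\top Ay=\frac\lambda4\sum_{i=1}^{K-1}(y_i-y_{i+1})^2.$$
Its eigenvalues $h_k=\lambda\sin^2\frac{\pi k}{2K}$, for $0\le k<K$, are distinct and lie in $[0,\lambda)$. Let $w_k$ be the squared first coordinate of the corresponding unit eigenvector. Put $\omega=2\,\mathrm{arsinh}\sqrt{\mu/\lambda}$, so that $\cosh\omega=1+2\mu/\lambda$.

**Lemma 7.3.** Every polynomial $\varphi$ of degree at most $B$ satisfies
$$\mu\sum_kw_k\Big(1-\frac{h_k}\lambda\Big)^{2B}\Big(\varphi(h_k)-\frac1{h_k+\mu}\Big)^2\ \ge\ \frac{e^{-6B\omega}}8\sum_k\frac{w_k}{h_k+\mu}.$$

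*Proof:* Let $y=(A+\mu I)^{-1}e_1$, so the sum on the right equals $y_1$. Polynomial division gives
$$\Big(1-\frac h\lambda\Big)^B\Big(\varphi(h)-\frac1{h+\mu}\Big)=\tilde\varphi(h)-\frac{(1+\mu/\lambda)^B}{h+\mu},\qquad\deg\tilde\varphi\le2B.$$
The left side of the lemma therefore equals $\mu\|\tilde\varphi(A)e_1-(1+\mu/\lambda)^By\|^2$. Since $A$ is tridiagonal, $\tilde\varphi(A)e_1$ is supported on the first $2B+1\le3B$ coordinates. So the left side is at least $\mu\sum_{i>3B}y_i^2$.

Let $v_i=\cosh(\omega(K+\frac12-i))$. By the choice of $\omega$, and because $v_{K+1}=v_K$, coordinates $2,\dots,K$ of $(A+\mu I)v$ vanish. The columns of $A$ sum to zero, so the first coordinate is $\mu\sum_{i\le K}v_i$. Hence $y=v/(\mu\sum_{i\le K}v_i)$. Using $e^x/2\le\cosh x\le e^x$ for $x\ge0$,
$$\frac{\mu\sum_{i>3B}y_i^2}{y_1}=\frac{\sum_{i=3B+1}^{K}v_i^2}{v_1\sum_{i=1}^Kv_i}\ge\frac{e^{-6B\omega}\sum_{j=0}^{3B-1}e^{-2\omega j}}{4\sum_{j=0}^{6B-1}e^{-\omega j}}=\frac{e^{-6B\omega}}{4(1+e^{-\omega})}\ge\frac{e^{-6B\omega}}8.\qquad\Box$$

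### 7.4 Lower bounds

#### 7.4.1 Strongly-convex case

*Proof of Theorem 3.1:* Use the notation of Section 7.3 with
$$\lambda=\frac{L}{24(1+s/D)}.$$

**The instance.** Let $M=\lfloor d/K\rfloor$. Draw a Haar-random orthonormal basis of $\mathbb R^d$, and label its first $KM$ vectors $u_{k,j}$, for $0\le k<K$ and $j\in[M]$. Independently for each pair $(k,j)$, draw a uniform subset $I_{k,j}\subseteq[N]$ of size $n_k=\lfloor2Nh_k/L\rfloor+1$. Define
$$b=\sum_{k,j}\sqrt{\frac{w_k}M}\,u_{k,j},\qquad f_i(x)=\frac12\sum_{(k,j):\,i\in I_{k,j}}\frac{Nh_k}{n_k}\langle u_{k,j},x\rangle^2+\frac\mu2\|x\|^2-\langle b,x\rangle.$$
Since $Nh_k/n_k<L/2$ and $\mu\le L/2$, each $f_i$ is convex and $L$-smooth. With $W=\sum_{k,j}h_ku_{k,j}u_{k,j}^\top$ we have
$$F(x)=\tfrac12x^\top(W+\mu I)x-\langle b,x\rangle,\qquad\Delta(0)=\frac12\sum_k\frac{w_k}{h_k+\mu}.$$
The components are exchangeable. By Lemma 7.1, we may assume that the sample is $f_1,\dots,f_s$.

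**Hidden directions.** Call $u_{k,j}$ *hidden* if $I_{k,j}\cap[s]=\emptyset$. This has probability
$$q_k=\prod_{i=0}^{n_k-1}\Big(1-\frac s{N-i}\Big).$$
Here $i\le2N\lambda/L\le N/12$, so $s/(N-i)\le12s/(11N)\le6/11$. We have $1-x\ge e^{-2x}$ on $[0,3/4]$. Using also $n_k\le2Nh_k/L+1$ and $6s/L\le D/(4\lambda)$, we get
$$q_k\ge\exp\Big(-\frac{24sn_k}{11N}\Big)\ge\frac14e^{-6sh_k/L}\ge\frac14e^{-Dh_k/(4\lambda)}.$$
The inequalities $D\le B$ and $D\le\ln d$ give, respectively,
$$q_k\ge\tfrac14(1-h_k/\lambda)^{2B}\qquad\text{and}\qquad q_k\ge\tfrac14d^{-1/4}.\tag{3}$$
Let $M_k$ be the number of hidden vectors with first index $k$. Its mean satisfies $Mq_k\ge d^{3/4}/(48B)\ge\frac56\sqrt d$. By the Chernoff bound, except with probability $Ke^{-5\sqrt d/48}$,
$$M_k\ \ge\ \tfrac12Mq_k\ \ge\ \tfrac5{12}\sqrt d\ \ge\ 8Q\qquad\text{for all }k,\tag{4}$$
where $Q=pB+1$.

**Reduction to the hidden subspace.** Reveal all the sets $I_{k,j}$ and all basis vectors that are not hidden. Condition on this information and assume (4). The span $E$ of the hidden vectors is now known, and these vectors form a Haar-random orthonormal basis of $E$. Let $W_E$ be the restriction of $W$ to $E$, and let $b_E$ be the projection of $b$ onto $E$. The pair $(W_E,b_E)$ has the invariance required in Lemma 7.2.

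Given $b_E$, the functions $f_1,\dots,f_s$ are known. Each point of a batch query can then be answered with one product with $W_E$. We may therefore apply Lemma 7.2 to the projection of $\hat x$ onto $E$.

Let $P_k$ be the orthogonal projection onto the $h_k$-eigenspace of $W_E$, and put $G_k=\mathrm{span}\{P_kg_1,\dots,P_kg_Q\}$. Then $G=\bigoplus_kG_k$. By Lemma 7.2(a), there is a polynomial $\varphi$ of degree at most $B$ such that
$$P_k(\hat x-x^*)\in\Big(\varphi(h_k)-\frac1{h_k+\mu}\Big)P_kb+G_k\qquad\text{for all }k.\tag{5}$$

**The subspaces $G_k$ capture little of $b$.** Consider the event
$$\mathrm{dist}(P_kb,G_k)^2\ge\tfrac12\|P_kb\|^2\qquad\text{for all }k.\tag{6}$$
It is orthogonally invariant, so by Lemma 7.2(b) we may compute its probability with independent Gaussian $g_i$. Then $G_k$ is a uniform $Q$-dimensional subspace of an $M_k$-dimensional space. The fraction of $\|P_kb\|^2$ that it captures has the law of $X/(X+Y)$, with independent $X\sim\chi^2_Q$ and $Y\sim\chi^2_{M_k-Q}$. Since $M_k\ge8Q$,
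$$\mathbb P(X\ge Y)\le\mathbb Ee^{(X-Y)/4}=3^{Q/2}(2/3)^{M_k/2}\le e^{-M_k/8}\le e^{-5\sqrt d/96}.$$
So (4) and (6) both hold except with probability $12Be^{-5\sqrt d/96}$. This is at most $e^{-\sqrt d/20}$, because $\ln(12B)\le2.5B^2\le\sqrt d/640$.

**The error.** On these events, $\|P_kb\|^2=w_kM_k/M\ge w_kq_k/2$. Combining (5), (6), (3) and Lemma 7.3,
$$\Delta(\hat x)\ge\frac\mu2\sum_k\|P_k(\hat x-x^*)\|^2\ge\frac\mu{32}\sum_kw_k\Big(1-\frac{h_k}\lambda\Big)^{2B}\Big(\varphi(h_k)-\frac1{h_k+\mu}\Big)^2\ge\frac{e^{-6B\omega}}{128}\,\Delta(0).\tag{7}$$
Finally, let $\beta=\sqrt{(1+s/D)/\kappa}$, so that $\mu/\lambda=24\beta^2\le25\beta^2$. Since $\mathrm{arsinh}\,x\le\ln(1+2x)$,
$$6B\omega\le12B\ln(1+10\beta)\le120B\ln(1+\beta)=120\,\Psi(D).\qquad\Box$$

#### 7.4.2 Convex case

*Proof of the lower bound in Theorem 3.4:* Use the same construction with $\mu=\lambda/B^2\le L/2$. Then $\omega\le2/B$. The norm of $x^*$ is deterministic, so we can rescale $b$ to make $\|x^*\|=R$, and this does not affect (7). Since $\Delta(0)\ge\mu R^2/2$, inequality (7) gives
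$$\Delta(\hat x)\ge\frac{e^{-12}\lambda R^2}{256B^2}=\frac{e^{-12}}{6144}\cdot\frac{LR^2}{B^2(1+s/D)}.\qquad\Box$$

### 7.5 Upper bounds

**Lemma 7.4.** Algorithm 1 satisfies $a_T\,\mathbb E\Delta(x_T)\le a_0\Delta(x_0)+\frac Lm\|x_0-x^*\|^2$. Moreover, $\sqrt{a_t}\ge\sqrt{a_{t-1}}+\frac14$ whenever $a_{t-1}\ge\frac1{64}$.

*Proof:* Consider one inner step, which moves $z$ to $z'=z+u$ with $u=-\eta g$. Write $x=x_{t-1}$ and $e=\nabla F(y)-g$, and put
$$\gamma=\frac\theta{2\eta}=\frac{L\theta^2}{1-\theta}=\frac L{a_t},\qquad\Gamma=F(x)-F(y)-\langle\nabla F(y),x-y\rangle.$$
Conditionally on the past, $\mathbb Ee=0$. Convexity and smoothness of the components give $\mathbb E\|e\|^2\le\mathbb E\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2L\Gamma$. In the variant without samples, $e=0$.

We have $x_{t,j}=y+\theta u$ and $\theta\langle g,z'-x^*\rangle=\gamma(\|z-x^*\|^2-\|z'-x^*\|^2-\|u\|^2)$. By smoothness and $L\theta^2\le\gamma$,
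$$F(x_{t,j})\le F(y)+\theta\langle g,x^*-z\rangle+\gamma\big(\|z-x^*\|^2-\|z'-x^*\|^2\big)+\theta\langle e,u\rangle-\frac\gamma2\|u\|^2.$$
The last two terms sum to at most $(1-\theta)\|e\|^2/(2L)$, whose expectation is at most $(1-\theta)\Gamma$. Since $\theta(x^*-z)=\theta(x^*-y)+(1-\theta)(x-y)$, the first two terms have expectation at most $\theta F(x^*)+(1-\theta)(F(x)-\Gamma)$. Hence
$$\mathbb E\Delta(x_{t,j})\le(1-\theta)\Delta(x)+\gamma\big(\|z-x^*\|^2-\mathbb E\|z'-x^*\|^2\big).$$
Average over $j$, use convexity, and multiply by $a_t$. As $a_t(1-\theta)=a_{t-1}$, the expectation of $a_t\Delta(x_t)+\frac Lm\|z-x^*\|^2$ does not increase from one epoch to the next. The last claim follows from $\sqrt{a+\sqrt a}-\sqrt a=1/\big(1+\sqrt{1+a^{-1/2}}\big)$. $\Box$

For quadratics we use two published facts. Let $H=\nabla^2F\succeq\mu I$, where $\mu=0$ is allowed. Let $\hat H$ be the average Hessian of $s$ independent uniform components, and put $P=\hat H+\lambda I$, with $\lambda\ge0$ and $\lambda+\mu>0$.

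*Matrix Chernoff bound* [16]. If $X_1,\dots,X_s$ are independent $d\times d$ matrices with $0\preceq X_i\preceq\rho I$ and $\mathbb EX_i=I$, then $\mathbb P(\|\frac1s\sum_iX_i-I\|>\delta)\le2de^{-\delta^2s/(3\rho)}$ for $\delta\in[0,1]$. We apply it to $(H+\lambda I)^{-1/2}(\nabla^2f_i+\lambda I)(H+\lambda I)^{-1/2}$. With probability at least $1/2$,
$$(1-\delta)(H+\lambda I)\preceq P\preceq(1+\delta)(H+\lambda I),\qquad\text{provided that }\ \delta^2s\ge3\,\frac{L+\lambda}{\mu+\lambda}\ln(4d).\tag{8}$$

*Preconditioned conjugate gradients* [13]. If the preconditioned Hessian of a strongly convex quadratic has condition number at most $\chi$, then $k$ Hessian-vector products multiply its suboptimality by at most $4\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^{2k}$. After one batch query at $0$, each further batch query gives one such product.

#### 7.5.1 Strongly-convex case

*Proof of Theorem 3.2:* (a) Take $m=\max\{1,\lfloor s/B\rfloor\}\ge(1+s/B)/3$ and $a_0=\kappa/m$. Then $\Psi(B)\le B\ln(1+\sqrt{3/a_0})$. Lemma 7.4 and strong convexity give $\mathbb E\Delta(x_T)\le3(a_0/a_T)\Delta(x_0)$. We start at $0$ and restart the algorithm every $T$ epochs.

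If $a_0\le1/64$, take $T=1$. Each run contracts the expected error by $3\sqrt{a_0}\le a_0^{1/6}$. Here $\Psi(B)\le B\ln(1/a_0)$, so $B$ runs contract it by $e^{-\Psi(B)/6}$.

If $a_0>1/64$, take $T=\lceil8\sqrt{a_0}\rceil\le16\sqrt{a_0}$. Then $a_T\ge9a_0$, and each run contracts the expected error by $1/3$. So $\lfloor B/T\rfloor$ runs contract it by $3e^{-B/(16\sqrt{a_0})}\le3e^{-\Psi(B)/28}$.

Markov's inequality completes the proof of (a).

(b) By (a), we may assume $D=\ln d<B$. Then $B\ge2$, so $2(B-1)\ge B$. Put $\sigma=s/(\kappa\ln(4d))$ and note that $\ln(4d)\le3\ln d$. There are three cases.

If $s<24\ln(4d)$, then $1+s/D\le73$. Hence $\Psi(D)\le9\Psi(B)$, and (a) suffices.

If $\sigma\ge48$, apply (8) with $\lambda=0$ and $\delta=\sqrt{3/\sigma}$. We may take $\chi=(1+\delta)/(1-\delta)$, so conjugate gradients gives relative error at most $4\delta^B$. Since $\Psi(D)\le B\ln(1+\sqrt{1/2+3\sigma})\le B\ln(\sigma/3)$, this is at most $4e^{-\Psi(D)/2}$.

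Otherwise, apply (8) with $\delta=1/2$ and $\lambda=24L\ln(4d)/s\le L$. Now $\lambda/\mu=24/\sigma>1/2$, so the condition number of $P^{-1}H$ is at most $3(1+\lambda/\mu)\le216/\sigma$. The relative error is at most $4\exp(-2B\sqrt{\sigma/216})$. Since $\Psi(D)\le2B\sqrt\sigma$, this is at most $4e^{-\Psi(D)/15}$. $\Box$

*Proof of Corollary 3.3:* For $s\le\kappa$ we have $(1+s/D)/\kappa\le3/2$, and so
$$\Psi(D)=\Theta\Big(\max\Big\{\frac B{\sqrt\kappa},\ \sqrt{\frac{Bs}\kappa},\ B\sqrt{\frac s{\kappa\ln d}}\Big\}\Big).$$
By Theorem 3.2(b), it suffices that $\Psi(D)$ be a large constant multiple of $\ell$. This gives the upper bound in (1). In particular, the least $B$ is $O(\sqrt\kappa\,\ell)$, so it satisfies $d\ge(40B)^4$. Theorem 3.1 then forces $120\Psi(D)\ge\ell-7\ln2\ge\ell/8$, which gives the lower bound in (1).

If $\ln d\ge\kappa\ell^2/s$, the third term of (1) is at least the second. Theorem 3.2(a) attains the minimum of the first two terms on general instances. $\Box$

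#### 7.5.2 Convex case

*Proof of the upper bounds in Theorem 3.4:* Run Algorithm 1 from $0$ with $T=B$, the same $m$ as above, and $a_0=1/m$. Since $\Delta(0)\le LR^2/2$, Lemma 7.4 gives $\mathbb E\Delta(x_B)\le3LR^2/(2ma_B)$. From $a_t\ge\sqrt{a_{t-1}}$ we get $a_t\ge1/2$ at $t=\lceil\log_2\log_2(2m)\rceil\le B/2$. Thus $\sqrt{a_B}\ge B/8$, and
$$\mathbb E\Delta(x_B)\le\frac{288\,LR^2}{B(B+s)}.$$
Markov's inequality gives the first bound. It also gives the second if $D=B$ or $s<24\ln(4d)$.

In the remaining case, apply (8) with $\mu=0$, $\delta=1/2$ and $\lambda=24L\ln(4d)/s$. Let $k=\lfloor(B-1)/2\rfloor$. First run $k$ steps of conjugate gradients, preconditioned by $P$, on $F+\frac\lambda2\|\cdot\|^2$. Here $\chi\le3$, the initial suboptimality is at most $LR^2/2$, and $\lambda\ge L/s$. Since $B\ge C\ln(s+2)$, the resulting point $x'$ has suboptimality at most $\lambda R^2/2$. Comparing with $x^*$,
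$$\Delta(x')+\frac\lambda2\|x'\|^2\le\lambda R^2.$$
It follows that $\|x'-x^*\|^2\le6R^2$ and $(x'-x^*)^\top P(x'-x^*)\le12\lambda R^2$. Since $H\preceq2P$, the function $F$ is $2$-smooth in the norm defined by $P$. Starting from $x'$, $k$ steps of the accelerated gradient method [12] in this norm give error $O(\lambda R^2/k^2)=O\big(LR^2\ln d/(sB^2)\big)$, as required. $\Box$

### 7.6 Selected samples

*Proof of Theorem 4.1:* Each fixed message defines an ordinary $(B,s)$-algorithm, and the hard distribution does not depend on the algorithm. By a union bound, the probability that some message beats the lower bound is at most $2^{\sqrt d/20}e^{-\sqrt d/20}<1/2$. A list of $s$ indices takes $s\lceil\log_2N\rceil$ bits. $\Box$

### 7.7 Ridge regression

*Proof of Theorem 5.1:* We modify the construction of Section 7.4.1. Since $N\ge2s\ge2d\ln d$, the total size of the sets $I_{k,j}$ is at most
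$$d\Big(\frac{2N\lambda}L+1\Big)\le\frac{Nd\ln d}{12s}+d\le N.$$
We can therefore draw them as a uniform family of *disjoint* sets of the prescribed sizes.

Choose $\tau\in(0,\mu/24]$ so small that $\alpha_k^2:=N(h_k+\tau)/n_k\le L/2$ for all $k$. For $i\in I_{k,j}$ put
$$v_i=\alpha_ku_{k,j},\qquad y_i=\frac{N}{n_k\alpha_k}\sqrt{\frac{w_k}M},$$
and put $v_i=0$, $y_i=0$ for all other $i$. The components are exchangeable. The average $F$ has linear term $-\langle b,x\rangle$ and a deterministic constant term. Its Hessian is $W+(\mu+\tau)I$ on the span of the $u_{k,j}$, and $\mu I$ on the orthogonal complement. The functions $f_1,\dots,f_s$ are again determined by the revealed information.

Each $I_{k,j}$ is still a uniform set of size $n_k$, so $q_k$ is unchanged. To recover (4), equivalently fix the sets and draw a uniform sample of size $s$. Its membership indicators are negatively associated, and so are non-increasing functions of disjoint groups of them [8]. In particular, the indicators of being hidden are negatively associated. Sums of such indicators satisfy the same Chernoff bound as independent ones [5].

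The rest of the proof of Theorem 3.1 applies with $\mu+\tau$ in place of $\mu$. Since $(\mu+\tau)/\lambda\le25\beta^2$, the final estimate of $\omega$ is unchanged, and (2) follows. $\Box$
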